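# On the best convergence order of a penalty method for gradient constraints on non-aligned meshes

Claude

*Autonomous unpublished manuscript*

An elliptic optimal control problem on the unit square is considered whose $H^1$-control has to satisfy $\partial_{x_1}u=0$. This constraint is penalized quadratically, and Lagrange elements of degree $k$ on quasi-uniform triangulations are used. The meshes are non-aligned, i.e. paths of almost horizontal interior edges contain a bounded number of edges. The solution is assumed to be sufficiently smooth, the constraint to be active, and the $(k+1)$-st derivative of the control to be nonzero on the lower boundary. It is shown that no choice of the penalty parameter yields an $H^1$-order above $2k(2k+1)/(6k+1)$, which equals $6/7$ for linear and $20/13$ for quadratic elements. This order is attained on all periodic non-aligned meshes. The order $2k/3$ can always be achieved, and every number between these two values is the best order of some non-aligned family of meshes.

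**Keywords:** Control gradient constraints, Locking, Lower error bounds, Penalty method

**MSC:** 49M25, 65N15, 65N30

## 1 Introduction

Optimal control problems with equality constraints on the gradient of the control were introduced in Deng et al. [2018]. There, a penalty method is proposed, and its convergence in function space is shown without a rate. It is also proved that piecewise affine controls which satisfy the constraint are globally affine unless some interior edge is parallel to the constraint direction. A similar degeneration is observed numerically for quadratic elements, and the suggested remedy is to reduce the mesh width $h$ while the penalty parameter $\gamma$ grows. This raises the question of how accurate the method is if $\gamma$ and $h$ are coupled in the best possible way.

The penalized problem is a strongly anisotropic diffusion problem. Locking of such problems is studied in Babuška and Suri [1992], and remedies can be found in Havu and Pitkäranta [2001], Degond et al. [2012], Lozinski et al. [2015], and Yang et al. [2019]. In these papers, the anisotropy is prescribed, and the aim is robustness. Recent estimates for penalty methods in Farrell et al. [2026] compare the penalized with the constrained discrete solution, which is locked in the present situation. Balancing the penalty error $\gamma^{-1}$ against the approximation error $\gamma^{1/2}h^k$, in the spirit of Babuška [1973], gives the order $2k/3$. For penalized boundary conditions, the loss of order predicted by such arguments can be removed by a finer analysis, see Barrett and Elliott [1986]. For the gradient constraint, the true order does not seem to be known.

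In this paper, it is determined for the constraint $\partial_{x_1}u=0$ on the unit square. Set
$$\alpha_k:=\frac{2k(2k+1)}{6k+1},\qquad \Phi_h(\gamma):=\gamma^{-1}+\min\{1,\gamma h^{2k}\}^{\frac{2k+1}{4k}}.$$
Under the smoothness and nondegeneracy conditions of Assumption 2.1, the $H^1$-error of the control on fine, quasi-uniform, non-aligned meshes behaves as follows.

- It is bounded below by a multiple of $\Phi_h(\gamma)$ for all $\gamma\ge1$, and no parameter choice gives an order above $\alpha_k$ (Theorem 4.2). On randomly perturbed meshes, this holds almost surely up to a logarithmic factor.
- On periodic meshes, it is also bounded above by a multiple of $\Phi_h(\gamma)$ (Theorem 5.3).
- The best orders which occur fill exactly the interval $[2k/3,\alpha_k]$ (Corollary 6.2).

Since $\alpha_k<2k/3+2/9$, about one third of the approximation order is lost for large $k$.

Heuristically, the discrete penalty term acts on a feasible control like a bending energy $\varepsilon^{2k}\int\beta|u^{(k+1)}|^2$, where $\varepsilon^{2k}=\gamma h^{2k}$ and $\beta>0$ depends on the mesh. The associated natural boundary conditions create a layer of width $\varepsilon$ and $H^1$-norm $\varepsilon^{k+1/2}$. Oscillations of $\beta$ create further layers. Since no effective coefficient $\beta$ is available on a general mesh, the lower bounds are proved by a weighted energy argument instead.

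Section 2 contains the problem and the assumptions, and Section 3 provides auxiliary estimates. The lower bound is derived in Section 4. Periodic meshes are treated in Section 5, and meshes with a prescribed order are constructed in Section 6.

## 2 Problem statement

Let $\Omega:=(0,1)^2$ with boundary $\Gamma$, and write $\partial_i:=\partial_{x_i}$. The norms of $L^2(\Omega)$ and $H^1(\Omega)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_1$, and their inner products by $(\cdot,\cdot)$ and $(\cdot,\cdot)_1$. The problem of interest is
$$\begin{aligned}\tfrac12\|y-\mathbf y_{\rm d}\|^2+\tfrac\lambda2\|u\|_1^2&\to\min_{y,u}\\ -\nabla\cdot(\mathbf C\nabla y)+\mathbf ay&=u&&\text{on }\Omega\\ \vec{\mathbf n}\cdot(\mathbf C\nabla y)+\mathbf dy&=0&&\text{on }\Gamma\\ \partial_1u&=0&&\text{on }\Omega.\end{aligned}\tag{OCGC}$$
Here, $\lambda>0$ and $\mathbf y_{\rm d}\in L^2(\Omega)$ are fixed. The coefficients are bounded, $\mathbf C$ is symmetric, and the bilinear form of the state equation is coercive on $H^1(\Omega)$. Its solution operator is denoted by $S$.

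Let $(\bar y,\bar u)$ be the unique minimizer. Write $\bar u(x)=U(x_2)$, and set $p:=S(\bar y-\mathbf y_{\rm d})$ as well as $\bar p:=\int_0^1p(x_1,\cdot)\,dx_1$. By [Deng et al., 2018, Theorem 5.1], optimality is characterized by
$$\lambda(U-U'')+\bar p=0,\qquad U'(0)=U'(1)=0.\tag{1}$$

**Assumption 2.1.** *For a fixed integer $k\ge1$, let $\bar y,p\in H^{k+1}(\Omega)$, $\partial_1p\not\equiv0$, and $U^{(k+1)}(0)\neq0$ hold.*

The first condition and (1) imply $U\in C^{k+2}[0,1]$. The second one says that the multiplier of the gradient constraint is nonzero, see the proof of Lemma 3.1.

**Example 2.2.** Let $\mathbf C$ be the unit matrix and $\mathbf a=1$. Choose $\mathbf d=0$ on the vertical and $\mathbf d=1$ on the horizontal sides. Set
$$p(x):=-\lambda(1+\cos\pi x_1)(1+x_2-x_2^2),\qquad U(t):=t-t^2-1+\frac{\cosh(t-1/2)}{\sinh(1/2)},$$
and $\mathbf y_{\rm d}:=SU+\Delta p-p$. Then, (1) holds, all these functions are analytic, and Assumption 2.1 is valid for every $k$.

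**Example 2.3.** The test problem in [Deng et al., 2018, Section 7.3] uses the unit matrix $\mathbf C$, $\mathbf a=1$, $\mathbf d=0$, $\lambda=10^{-6}$, and $\mathbf y_{\rm d}=(x_1+x_2)\sin(2\pi x_1)\sin(2\pi x_2)$. Even reflection shows $\bar y,p\in H^3(\Omega)$. Since $\mathbf y_{\rm d}$ depends on $x_1$ while $\bar y$ does not, $\partial_1p\not\equiv0$ holds. Averaging the optimality system over $x_1$ yields
$$U(t)=\sum_{n\text{ odd}}U_n\cos(n\pi t),\qquad U_n=\frac{4(1+n^2\pi^2)}{\pi^2(n^2-4)(1+\lambda(1+n^2\pi^2)^3)}.$$
Here, $U_1>-2$, $U_3>4$, and all later coefficients are positive. Hence, $U''(0)<0$, and Assumption 2.1 holds for $k=1$. It fails for $k=2$ since $U'''(0)=0<U^{(4)}(0)$. This case is treated in Proposition 4.4.

**Assumption 2.4.** *The conforming triangulations $\mathcal T_h$ of $\Omega$, $h\to0$, are quasi-uniform: there is $\varrho>0$ such that each triangle has diameter at most $h$ and contains a disc of radius $\varrho h$.*

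Assumptions 2.1 and 2.4 are in force unless stated otherwise. Let $V_h$ be the space of continuous piecewise polynomials of degree at most $k$, and let $S_h$ be the Galerkin approximation of $S$ in $V_h$. For $\gamma\ge0$, the discrete control $u_{h,\gamma}$ minimizes
$$\tfrac12\|S_hu-\mathbf y_{\rm d}\|^2+\tfrac\lambda2\|u\|_1^2+\tfrac\gamma2\|\partial_1u\|^2$$
over $V_h$, all integrals being evaluated exactly. The quantities to be estimated are
$$E_h(\gamma):=\|\bar u-u_{h,\gamma}\|_1,\qquad E_h^*:=\inf_{\gamma\ge0}E_h(\gamma).$$

**Definition 2.5.** Fix $\vartheta>0$ such that all angles of all triangles exceed $2\vartheta$. An interior edge is *flat* if its angle with the $x_1$-axis is less than $\vartheta$. Let $L_h-1$ be the largest number of edges in a path of flat edges. The meshes are *non-aligned* if $L_h$ is bounded for some such $\vartheta$. They are *weakly non-aligned* if $L_h=h^{-o(1)}$ for some such $\vartheta$.

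The case $L_h=1$ is a uniform version of the hypothesis in [Deng et al., 2018, Lemma 7.2]. By the choice of $\vartheta$, at most one flat edge leaves a vertex to the left, and at most one to the right. Moreover, no flat edge touches a horizontal side of $\Omega$. Thus, the flat edges form disjoint paths whose inner vertices lie in $\Omega$.

**Example 2.6.** Take any quasi-uniform meshes with $h=1/n$, and move the interior vertices independently and uniformly within discs of radius $\varrho h/2$. The new meshes are quasi-uniform with width at most $2h$. By successive conditioning, a given path of $l$ edges through interior vertices is flat with probability at most $(C\vartheta)^l$. There are at most $h^{-2}C^{l}$ such paths. For small $\vartheta$, the Borel–Cantelli lemma gives $L_h=O(|\ln h|)$ almost surely.

## 3 Notation and preliminary results

### 3.1 Basic notation

The relation $A\lesssim B$ means $A\le CB$ with a constant independent of $h$ and $\gamma$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Throughout, $h$ is sufficiently small, with a threshold independent of $\gamma$. For $\gamma\ge1$, set
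$$\varepsilon:=\gamma^{1/(2k)}h\ge h,\qquad \|v\|_\gamma^2:=\|v\|_1^2+\gamma\|\partial_1v\|^2,\qquad\Lambda:=L_h^{k+1}.$$
Functions of one coordinate are also regarded as functions on $\Omega$. The norm of $L^2(Q)$ is $\|\cdot\|_Q$, and $D^j$ collects the elementwise derivatives of order $j$. The polynomials of degree at most $j$ form the space $\mathbb P_j$, and those depending only on $x_2$ form $\mathbb P_j(x_2)$.

On each triangle $T$, the Lagrange interpolation operator $I$ satisfies
$$\|f-If\|_T+h\|\nabla(f-If)\|_T\lesssim h^{k+1}\|D^{k+1}f\|_T\tag{2}$$
and the analogous estimate in $L^\infty(T)$, see Ciarlet [1978]. In particular, $\|\partial_1If\|_T\lesssim h^k\|f^{(k+1)}\|_T$ holds if $f$ depends only on $x_2$.

### 3.2 Splitting of the error

Let $r\in V_h$ be the best approximation of $U$ in $\|\cdot\|_\gamma$, i.e.
$$\forall v\in V_h\colon\quad (r-U,v)_1+\gamma(\partial_1r,\partial_1v)=0,\tag{3}$$
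and set $F_h(\gamma):=\|U-r\|_1$. Comparing the minimizers for two parameters shows that $F_h$ is nondecreasing. Comparison with $0$ and $IU$ gives
$$F_h(\gamma)\lesssim\min\{1,\varepsilon^k\},\qquad\|\partial_1r\|\lesssim h^k.\tag{4}$$
The function $\psi$ in the next proof corresponds to the auxiliary variable of Degond et al. [2012]. The condition $U^{(k+1)}(0)\ne0$ is not used in this section.

**Lemma 3.1.** *For all $\gamma\ge0$, $E_h(\gamma)\gtrsim(1+\gamma)^{-1}$ holds. For $\gamma\ge1$,*
$$F_h(\gamma)\lesssim E_h(\gamma)+h^k,\qquad E_h(\gamma)\lesssim\gamma^{-1}+F_h(\gamma)+h^k.$$

*Proof.* Set $\psi(x):=\int_0^{x_1}(x_1-s)(p(s,x_2)-\bar p(x_2))\,ds$. Then, $\psi\in H^{k+1}(\Omega)$, and $\partial_1\psi\not\equiv0$ vanishes on the vertical sides. Integration by parts and (1) give
$$\forall v\in H^1(\Omega)\colon\quad\lambda(U,v)_1+(p,v)+(\partial_1\psi,\partial_1v)=0.$$
The form $b_h(u,v):=\lambda(u,v)_1+(S_hu,S_hv)$ is uniformly bounded and coercive. By Céa's lemma, $p_h:=S_h(S_hU-\mathbf y_{\rm d})$ satisfies $\|p-p_h\|\lesssim h^k$. For $v\in V_h$, the discrete optimality condition becomes
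$$b_h(u_{h,\gamma}-U,v)+\gamma(\partial_1(u_{h,\gamma}-U),\partial_1v)=(\partial_1\psi,\partial_1v)+(p-p_h,v).\tag{5}$$
For $v=I\psi$, the right-hand side tends to $\|\partial_1\psi\|^2>0$. This proves the first claim.

Now, set $\tilde u:=u_{h,\gamma}-\gamma^{-1}I\psi$ and $v:=\tilde u-r$. Subtracting (3) from (5) and dropping $\gamma\|\partial_1v\|^2$ yields
$$b_h(\tilde u-U,v)-(r-U,v)_1\le C(\gamma^{-1}+h^k)\|v\|_1.$$
Inserting $\tilde u-U=v+(r-U)$ gives $\|v\|_1\lesssim F_h(\gamma)+\gamma^{-1}+h^k$. Inserting $r-U=(\tilde u-U)-v$ gives $\|v\|_1\lesssim E_h(\gamma)+\gamma^{-1}+h^k$. The triangle inequality and the first claim complete the proof. □

Together with (4) and the monotonicity of $F_h$, this has two immediate consequences.

**Corollary 3.2.**

*(a) $E_h(h^{-2k/3})\lesssim h^{2k/3}$ holds.*

*(b) If $F_h(h^{-\alpha})\gtrsim h^\alpha$ for some $\alpha\in(0,k)$, then $E_h^*\gtrsim h^\alpha$.*

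If the mesh consists of horizontal rows, then $U$ has a feasible approximation of order $k$ in $V_h$. In that case, Lemma 3.1 gives $E_h(\gamma)\lesssim h^k$ for $\gamma\ge h^{-k}$. Thus, the loss of order shown below is caused by non-alignment.

### 3.3 Jumps across edges

For $v\in V_h$ and an interior edge $e=T\cap T'$, let $j_e\in\mathbb P_k$ be the difference of the polynomials representing $v$ on $T$ and $T'$. Let $B_e$ be the disc of radius $h$ around the midpoint of $e$. For $Q\subset\Omega$, set
$$[v]_Q^2:=h^{-2k-2}\sum_{e\cap Q\ne\emptyset}\|j_e\|_{B_e}^2,\qquad Q^+:=\{x\in\Omega\mid\operatorname{dist}(x,Q)\le L_hh\}.$$

**Lemma 3.3.** *If $L_hh<1$, then $[v]_Q\lesssim\Lambda h^{-k}\|\partial_1v\|_{Q^+}$ for all $v\in V_h$.*

*Proof.* Suppose that $e$ is not flat. The polynomial $j_e$ vanishes on the line through $e$. Each point of $B_e$ is joined to this line by a horizontal segment of length at most $h/\sin\vartheta$. Integration along these segments and equivalence of norms on $\mathbb P_{k-1}$ give $\|j_e\|_{B_e}\lesssim h\|\partial_1v\|_{T\cup T'}$.

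Suppose that $e$ is flat. Since $L_hh<1$, its maximal flat path has an endpoint in $\Omega$. Around an interior vertex, the suitably signed jumps add up to zero. Proceeding from that endpoint, $j_e$ is therefore a signed sum of $O(L_h)$ jumps $j_{e'}$ across non-flat edges touching the path. They satisfy $\|j_{e'}\|_{B_e}\lesssim L_h^k\|j_{e'}\|_{B_{e'}}$, and each $e'$ is used for $O(L_h)$ flat edges. Squaring and summing yields the factor $L_h^{2k+2}=\Lambda^2$. □

**Lemma 3.4.** *Let $Q\subset\Omega$ be a square of side $t\ge h$, and let $v\in V_h$. There is $P\in\mathbb P_k$ with $\|D^j(v-P)\|_Q\lesssim t^{k+1-j}[v]_Q$ for $0\le j\le k$. Moreover,*
$$\|D^jv\|_Q\lesssim t^{i-j}\|D^iv\|_Q+t^{k+1-j}[v]_Q,\qquad0\le i\le j\le k.\tag{6}$$

*Proof.* A piecewise polynomial $f$ with mean zero on $Q$ satisfies the broken Poincaré inequality
$$\|f\|_Q^2\lesssim t^2\Big(\|Df\|_Q^2+\sum_{e\cap Q\neq\emptyset}\|\text{jump of }f\|_{L^\infty(e)}^2\Big),$$
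cf. Brenner [2003]. To see this as in Eymard et al. [2000], estimate $|f(x)-f(y)|^2$ along the segment $[x,y]$ and integrate over $Q\times Q$. Each segment crosses $O(t/h)$ edges, and the pairs whose segment crosses a given edge have measure $O(t^3h)$.

Choose $P$ such that all elementwise derivatives of $v-P$ up to order $k$ have mean zero on $Q$. Then,
$$\|D^j(v-P)\|_Q\lesssim t\big(\|D^{j+1}(v-P)\|_Q+h^{k-j}[v]_Q\big),$$
and downward induction proves the first claim. The inverse estimate for $P$ on $Q$ gives (6). □

The constants in Lemmas 3.3 and 3.4 depend only on $k$ and on the values of $\varrho$ and $\vartheta$ for the triangles meeting $Q^+$.

## 4 A barrier for the convergence order

### 4.1 A local estimate

Let $h\le\varepsilon\le1$. For a center $t_0\in[0,1]$, define
$$\eta(x_2):=\frac1{\cosh((x_2-t_0)/\varepsilon)},\qquad\|f\|_\pm^2:=\frac1\varepsilon\int_\Omega\eta^{\pm1}f^2\,dx,\qquad\langle f,g\rangle:=\frac1\varepsilon(f,g).$$
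Then, $\|1\|_+\asymp1$, $|\langle f,g\rangle|\le\|f\|_+\|g\|_-$, and $|\eta^{(j)}|\lesssim\varepsilon^{-j}\eta$ hold uniformly in $t_0$. On sets of diameter $O(\varepsilon)$, the weight varies only by a bounded factor. Hence, local estimates such as (2) carry over to the weighted norms.

With $z:=r-IU$, the error near $t_0$ is measured by
$$Y:=\varepsilon^{-k}\big(\|z\|_++\|\nabla z\|_+\big)+\frac h\varepsilon\big(1+h^{-k}\|\partial_1z\|_+\big).$$
For centers with mutual distance at least $\varepsilon$, the sum of the weights is bounded. Thus, (2) and (4) give
$$\Big(\varepsilon\sum_{t_0}Y^2\Big)^{1/2}\lesssim\varepsilon^{-k}F_h(\gamma)+\frac h\varepsilon.\tag{7}$$
Furthermore, every function $w_0(x_2)$ with $w_0^{(k+1)}=\eta U^{(k+1)}$ satisfies
$$h^{-k}\|\partial_1Iw_0-\eta\,\partial_1IU\|_-\lesssim\frac h\varepsilon\|U^{(k+1)}\|_+.\tag{8}$$
Indeed, let $\eta_T$ be a value of $\eta$ on $T$. On $T$, the function on the left equals $\partial_1I(w_0-\eta_TU)+(\eta_T-\eta)\partial_1IU$. Now, (2) and $|\eta-\eta_T|\lesssim h\eta/\varepsilon$ apply.

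**Proposition 4.1.** *Let $w=w(x_2)$ belong to $C^{k+1}[0,1]$, and let $A\ge1$ satisfy*
$$\|U^{(k+1)}\|_+\le A,\qquad\|w^{(j)}\|_-\le A\varepsilon^{k+1-j},\quad0\le j\le k+1.\tag{9}$$
*Set $\mu:=h^{-k}\|\partial_1Iw-\eta\,\partial_1IU\|_-$. Let $J\subset[0,1]\cap[t_0,t_0+2\varepsilon]$ be a closed interval of length $\varepsilon$, and put $\Sigma:=(0,1)\times J$. If $Y\le\nu^{k+1}$ for some $\nu\in(0,c/\Lambda]$, then*
$$\min_J|U^{(k+1)}|\le C_*\Lambda\mu+C\Lambda\sqrt{\nu\Lambda}.$$
*The constants $c\in(0,1)$ and $C$ depend only on $k,\varrho,\vartheta,A$. The constant $C_*$ depends only on $k$ and on the values of $\varrho,\vartheta$ for the triangles meeting $\Sigma^+$.*

*Proof.* Note that $h/\varepsilon\le Y$ implies $L_hh\le\nu\varepsilon<1$.

*Step 1: Removal of a slowly varying part.* Let $\bar z(x_1)$ be the mean of $z(x_1,\cdot)$ with weight $\eta$. Integration by parts shows
$$\int_0^be^{-t/\varepsilon}f^2\,dt\le4\varepsilon^2\int_0^be^{-t/\varepsilon}(f')^2\,dt\qquad\text{if }f(0)=0.$$
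Applying this on both sides of $t_0$ gives $\|z-\bar z\|_+\lesssim\varepsilon\|\partial_2z\|_+$.

Let $\phi(x_1)$ be the partial sum of the cosine series of $\bar z$ over the indices $n\le1/\varepsilon$. Then, $\phi'$ is the $\|\cdot\|_+$-orthogonal projection of $\partial_1z$ onto the span of $\sin(n\pi x_1)$, $n\le1/\varepsilon$. Consequently,
$$\phi'(0)=\phi'(1)=0,\qquad\langle\phi',\eta\,\partial_1(z-\phi)\rangle=0,\tag{10}$$
as well as $\|\bar z-\phi\|_+\le\varepsilon\|\partial_1z\|_+$ and $\|\phi^{(j+1)}\|_+\lesssim\varepsilon^{-j}\|\partial_1z\|_+$. By (2) and the definition of $Y$,
$$\|\phi''\|_+\lesssim h^{k-1}Y,\qquad\|\phi-I\phi\|_++h\|\nabla(\phi-I\phi)\|_+\lesssim h^{k+1}Y.\tag{11}$$
Define
$$\tilde z:=z-I\phi,\qquad\tilde r:=r-I\phi,\qquad\tau:=h^{-k}\partial_1\tilde r,\qquad X:=\|\tau\|_+.$$
The above estimates give $\|\tilde z\|_+\lesssim\varepsilon^{k+1}Y$. From $\partial_1\tilde z=h^k\tau-\partial_1IU$, one has $\|\partial_1\tilde z\|_+\lesssim h^k(1+X)$. Partition $\Omega$ into squares with side in $[\nu\varepsilon,2\nu\varepsilon]$. Lemma 3.3 and (6) with $i=0$ yield
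$$Z:=\sum_{j=0}^k\varepsilon^{j-k-1}\|D^j\tilde z\|_+\lesssim\nu^{-k}Y+\nu\Lambda(1+X)\lesssim\nu\Lambda(1+X).\tag{12}$$

*Step 2: An upper bound for $X$.* Set $g:=w+\eta\tilde z$ and $v:=Ig$. Since $D^{k+1}\tilde z=0$, the Leibniz rule gives $\|D^j(\eta\tilde z)\|_-\lesssim\varepsilon^{k+1-j}Z$ for $j\le k+1$. This is the superapproximation argument of Nitsche and Schatz [1974]. From (2), (9), (12), and $\partial_1g=\eta\,\partial_1\tilde z$, it follows that
$$\|v-g\|_-+h\|\partial_1v\|_-\lesssim h^{k+1}(1+X),\qquad\|v\|_-+\|\nabla v\|_-\lesssim\varepsilon^k(1+X).\tag{13}$$
Moreover, the identity
$$\partial_1v-h^k\eta\tau=(\partial_1Iw-\eta\,\partial_1IU)+\partial_1\big(I(\eta\tilde z)-\eta\tilde z\big)$$
shows
$$\|h^{-k}\partial_1v-\eta\tau\|_-\le\mu+CZ.\tag{14}$$
Now, consider
$$\langle\partial_1\tilde r,\partial_1v\rangle=\langle\partial_1r,\partial_1v\rangle+\langle\partial_1(\phi-I\phi),\partial_1v\rangle-\langle\phi',\partial_1v\rangle.$$
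Each term on the right is $O(h^{2k}Y(1+X))$. For the first one, this follows from (3), (13), $\gamma^{-1}\varepsilon^{2k}=h^{2k}$, and
$$\|U-r\|_++\|\nabla(U-r)\|_+\lesssim\varepsilon^kY.$$
For the second one, (11) and (13) apply. For the third one, write $v=w+\eta(z-\phi)+\eta(\phi-I\phi)+(v-g)$. By (10) and integration by parts,
$$\langle\phi',\partial_1v\rangle=-\langle\phi'',\eta(\phi-I\phi)+v-g\rangle,$$
so that (11) and (13) apply again.

Together with (12) and (14), this gives
$$X^2=\langle\tau,\eta\tau\rangle\le CY(1+X)+X(\mu+CZ)\le\mu X+C\nu\Lambda(1+X^2).$$
For sufficiently small $c$, it follows that
$$X\le2\mu+C\sqrt{\nu\Lambda}.\tag{15}$$

*Step 3: A lower bound for $X$.* The strip $\Sigma$ contains at least $1/(2\varepsilon)$ disjoint open squares $Q$ of side $\varepsilon$. Taking differences of order $k+1$ in $x_2$ with step $\varepsilon/(2k+2)$ shows
$$\forall P\in\mathbb P_k\colon\quad\|U-P\|_Q\ge c_k\varepsilon^{k+2}\min_J|U^{(k+1)}|,$$
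where $c_k>0$ depends only on $k$. Choose $P$ from Lemma 3.4 for $\tilde r$, apply Lemma 3.3, and sum the squared estimates over $Q$. Since $\eta\ge1/\cosh3$ on $\Sigma^+$, this yields
$$\min_J|U^{(k+1)}|\le C\varepsilon^{-k-1}\|U-\tilde r\|_++\tfrac12C_*\Lambda X$$
with $C_*$ as claimed. Due to $U-\tilde r=U-IU-\tilde z$, the first summand is $O(Y)$. Inserting (15) completes the proof. □

### 4.2 The boundary layer

Fix $\varepsilon_0\in(0,1/2)$ such that $|U^{(k+1)}|\ge\frac12|U^{(k+1)}(0)|$ on $[0,\varepsilon_0]$.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.4 hold, and let the meshes be weakly non-aligned. Then, for all sufficiently small $h$ and all $\gamma\ge1$,*
$$E_h(\gamma)\gtrsim L_h^{-3(k+1)^2}\,\Phi_h(\gamma),\qquad E_h^*\gtrsim L_h^{-3(k+1)^2}\,h^{\alpha_k}.$$
*In particular, $E_h^*\gtrsim h^{\alpha_k}$ holds on non-aligned meshes.*

*Proof.* The two summands of $\Phi_h(\gamma)=\gamma^{-1}+\min\{1,\varepsilon\}^{k+1/2}$ coincide for $\gamma=h^{-\alpha_k}$, i.e. for $\varepsilon=h^{4k/(6k+1)}$. Hence, $\Phi_h\ge h^{\alpha_k}$ holds, and all parameters $\gamma\le h^{-\alpha_k}$ are covered by Lemma 3.1.

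Let $h^{4k/(6k+1)}\le\varepsilon\le\varepsilon_0$. Choose $t_0=0$ and $J=[0,\varepsilon]$, and define $w$ by
$$w^{(k+1)}=\eta U^{(k+1)},\qquad w(1)=\dots=w^{(k)}(1)=0.$$
The exponential decay of $\eta$ gives $|w^{(j)}|\lesssim\varepsilon^{k+1-j}\eta$. Thus, (9) holds with a fixed $A$, and (8) gives $\mu\lesssim h/\varepsilon\le Y$.

Set $\nu:=c_1\Lambda^{-3}$. If $Y\le\nu^{k+1}$, then Proposition 4.1 implies $|U^{(k+1)}(0)|\le C\sqrt{c_1}$, which is false for a small fixed $c_1$. Therefore, (7) yields
$$\Lambda^{-3(k+1)}\varepsilon^{1/2}\lesssim\varepsilon^{-k}F_h(\gamma)+h/\varepsilon.$$
The last term can be absorbed because $h/\varepsilon\le h^{1/(6k+1)}\varepsilon^{1/2}$ and $\Lambda=h^{-o(1)}$. Using the monotonicity of $F_h$ for $\varepsilon>\varepsilon_0$, one obtains
$$\forall\gamma\ge h^{-\alpha_k}\colon\quad F_h(\gamma)\gtrsim\Lambda^{-3(k+1)}\Phi_h(\gamma).$$
Since $\alpha_k<k$, the term $h^k$ in Lemma 3.1 is negligible, and the claims follow. □

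**Remark 4.3.** The bound for $E_h^*$ also applies to every penalty term which is a nondecreasing function of $\|\partial_1u\|$, e.g. to the exact penalty $\gamma\|\partial_1u\|$. Indeed, an associated discrete minimizer $\hat u$ minimizes the unpenalized objective subject to $\|\partial_1u\|^2\le\|\partial_1\hat u\|^2$. If $\partial_1\hat u\neq0$, Slater's condition shows $\hat u=u_{h,\gamma}$ for some $\gamma\ge0$. Otherwise, $\hat u=\lim_{\gamma\to\infty}u_{h,\gamma}$ holds.

The next result shows that quadratic elements on non-aligned meshes cannot exceed the order $28/15$ in Example 2.3.

**Proposition 4.4.** *Let $k\ge2$, and replace the last condition of Assumption 2.1 by $U^{(k+1)}(0)=0\ne U^{(k+2)}(0)$. On quasi-uniform, non-aligned meshes, $E_h^*\gtrsim h^{\alpha}$ holds with $\alpha:=2k(2k+3)/(6k+3)<k$.*

*Proof.* Set $\gamma=h^{-\alpha}$. Then, $\varepsilon=h^{4k/(6k+3)}$, $\varepsilon^{k+3/2}=h^\alpha$, and $h^k=o(\varepsilon^{k+1})$.

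In this regime, for fixed $\nu$ and small $h$, Proposition 4.1 remains true if the term $h^{-k}\|\partial_1z\|_+$ is deleted from $Y$. To see this, let $\phi$ be the constant mean value of $\bar z$. Then, $\partial_1z=\partial_1\tilde z$, and Poincaré's inequality gives
$$\|\tilde z\|_+\lesssim\varepsilon\|\partial_2z\|_++\|\partial_1z\|_+\lesssim(\nu\varepsilon)^{k+1}(1+X).$$
This suffices for the bound on $Z$ in (12). In Step 2, the terms containing $\phi'$ or $\phi-I\phi$ vanish, so (15) holds. Since (2) and (9) imply $\mu\lesssim1$, one has $X\lesssim1$. Hence, the first summand in Step 3 is $O(\nu^{k+1})$.

Apply this version to $U/\varepsilon$ and $r/\varepsilon$ with $t_0=0$ and $J=[\varepsilon,2\varepsilon]$. Construct $w$ from $U/\varepsilon$ as in Theorem 4.2. Due to $|U^{(k+1)}(t)|\lesssim t$, (9) holds with a fixed $A$, and (8) gives $\mu\lesssim h/\varepsilon$. On the other hand, $|U^{(k+1)}|/\varepsilon\gtrsim1$ holds on $J$. Consequently, the modified $Y$ is bounded away from zero, which implies $\|r-IU\|_1\gtrsim\varepsilon^{k+3/2}$. This gives $F_h(h^{-\alpha})\gtrsim h^\alpha$, and Corollary 3.2 applies. □

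## 5 Periodic meshes

Let $\hat{\mathcal T}$ be a locally finite conforming triangulation of $\mathbb R^2$ which is invariant under a lattice $\mathcal L=\mathbb Za_1+\mathbb Za_2$. The meshes $\mathcal T_h$ are called *periodic above the height* $m_h\ge0$ if, for some such $\hat{\mathcal T}$ and a fixed $K$, they contain each triangle of $h\hat{\mathcal T}$ which meets
$$\Omega_h:=(Kh,1-Kh)\times(m_h+Kh,1-Kh).$$
For $m_h=0$, they are called *periodic*. This includes rotated structured grids which are fitted to $\Gamma$ in a layer of width $O(h)$.

The following construction adapts the correctors and flux correctors of periodic homogenization, see Jikov et al. [1994]. Let $\hat V$ and $\hat I$ be the finite element space and the interpolation operator on $\hat{\mathcal T}$. Let $\Pi$ be a union of triangles containing one triangle from each $\mathcal L$-orbit. For $q(x):=x_2^{k+1}/(k+1)!$, the function $\hat Iq-q$ is periodic, since translations change $q$ by elements of $\mathbb P_k$. Choose a periodic $\chi\in\hat V$ which minimizes $\|\partial_1(\hat Iq+\chi)\|_\Pi$, and set
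$$\sigma:=\partial_1(\hat Iq-q+\chi),\qquad\ell(v):=\int_\Pi\sigma\,\partial_1v\,dx,\qquad\Delta_iv:=v(\cdot+a_i)-v.$$

**Lemma 5.1.** *There are finite linear combinations $G_1,G_2$ of nodal evaluations which vanish on $\mathbb P_{k-1}(x_2)$ and satisfy $\ell=G_1\Delta_1+G_2\Delta_2$ on $\hat V$.*

*Proof.* The functional $\ell$ is a finite combination of nodal evaluations. By the choice of $\chi$, it vanishes on periodic functions. Thus, its coefficients sum to zero on each orbit of nodes, and telescoping gives a representation $\ell=G_1\Delta_1+G_2\Delta_2$.

As a derivative of a periodic function, $\sigma$ has mean zero. Hence, $\ell$ vanishes on linear functions. This gives $G_1(1)a_1+G_2(1)a_2=0$ and, therefore, $G_1(1)=0$.

Without loss of generality, $a_2$ is not horizontal. Then, $\Delta_2$ maps $\mathbb P_k(x_2)$ onto $\mathbb P_{k-1}(x_2)$, and its kernel consists of the constants. Consequently, there is a finite combination $H$ of nodal evaluations with $G_1=H\Delta_2$ on $\mathbb P_k(x_2)$. Replacing $(G_1,G_2)$ by $(G_1-H\Delta_2,G_2+H\Delta_1)$ preserves the representation. Now, both $G_1$ and $\ell$ vanish on $\mathbb P_k(x_2)$. Thus, so does $G_2\Delta_2$, i.e. $G_2$ vanishes on $\mathbb P_{k-1}(x_2)$. □

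**Proposition 5.2.** *If the meshes are non-aligned and periodic above $m_h$, then*
$$\forall\gamma\ge1\colon\quad F_h(\gamma)\lesssim h^k+\varepsilon^k(m_h+\varepsilon)^{1/2}.$$

*Proof.* By (4), $\varepsilon\le1$ may be assumed. Fix $R\ge1$ such that $\hat Q:=(-R,R)^2$ contains $a_1$, $a_2$, $\Pi$, and all triangles containing a node used by $G_1$ or $G_2$. For $a\in\mathcal L$, set $Q_a:=h(a+\hat Q)$ and $\Pi_a:=h(a+\Pi)$. Define
$$\zeta(x):=\min\big\{1,\varepsilon^{-1}\max\{0,\operatorname{dist}(x,\mathbb R^2\setminus\Omega_h)-6Rh\}\big\},\qquad\theta:=\zeta U^{(k+1)},\qquad\theta_a:=\theta(ha),$$
where $\theta$ is extended by zero. The differences $\theta_{a-a_i}-\theta_a$ are $O(h/\varepsilon)$ at the $O(\varepsilon h^{-2})$ lattice points near which $\zeta$ varies. They are $O(h)$ at $O(h^{-2})$ further points and vanish elsewhere. Hence,
$$\sum_{a\in\mathcal L}|\theta_{a-a_i}-\theta_a|^2\lesssim\varepsilon^{-1}.\tag{16}$$

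Consider
$$r_*:=IU+h^{k+1}I\big(\theta\,\chi(\cdot/h)\big),\qquad\sigma_h:=\sum_a\theta_a\mathbf 1_{\Pi_a}\sigma(\cdot/h).$$
The function $r_*-U$ and its gradient are uniformly $O(h^k)$. If $\zeta=1$ on $Q_a$, then $(U-\theta_aq)^{(k+1)}$ and $\theta-\theta_a$ are $O(h)$ there. This implies $h^{-k}\partial_1r_*=\sigma_h+O(h)$ on $\Pi_a$. The rest of $\Omega$ has measure $O(m_h+\varepsilon)$, so that
$$\|h^{-k}\partial_1r_*-\sigma_h\|\lesssim(m_h+\varepsilon)^{1/2}.\tag{17}$$

For $v\in V_h$, set $v_a:=v(h(a+\cdot))$. Lemma 5.1 and summation by parts give
$$(\sigma_h,\partial_1v)=h\sum_a\theta_a\ell(v_a)=h\sum_{i=1}^2\sum_a(\theta_{a-a_i}-\theta_a)G_i(v_a).$$
Only indices with $Q_a\subset\Omega_h$ contribute. The polynomial $P$ from Lemma 3.4 satisfies $\|D^j(v-P)\|_{Q_a}\lesssim h^{1-j}\|\partial_1v\|_{Q_a^+}$ by Lemma 3.3. The common kernel of $\partial_1$ and $D^k$ in $\mathbb P_k$ is $\mathbb P_{k-1}(x_2)$. Equivalence of norms and scaling therefore yield
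$$h|G_i(v_a)|\lesssim\inf_{P'\in\mathbb P_{k-1}(x_2)}\|v-P'\|_{Q_a}\lesssim h\|\partial_1v\|_{Q_a^+}+h^k\|D^kv\|_{Q_a}.$$
Next, apply (6) with $i=1$ and $j=k$ on squares with side in $[\varepsilon,2\varepsilon]$. Together with Lemma 3.3, this shows $\|D^kv\|\lesssim\varepsilon^{1-k}\|v\|_\gamma$. By (16) and $(h/\varepsilon)^k=\gamma^{-1/2}$,
$$|(\sigma_h,\partial_1v)|\lesssim\varepsilon^{-1/2}\big(h\|\partial_1v\|+h^k\|D^kv\|\big)\lesssim\varepsilon^{1/2}\gamma^{-1/2}\|v\|_\gamma.\tag{18}$$

Finally, choose $v:=r_*-r$. From (3), (17), and (18),
$$\|v\|_\gamma^2=(r_*-U,v)_1+\gamma(\partial_1r_*,\partial_1v)\lesssim\big(h^k+\varepsilon^k(m_h+\varepsilon)^{1/2}\big)\|v\|_\gamma$$
is obtained, and the triangle inequality gives the claim. □

**Theorem 5.3.** *Let Assumptions 2.1 and 2.4 hold, and let the meshes be non-aligned and periodic. Then, for all sufficiently small $h$ and all $\gamma\ge1$,*
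$$E_h(\gamma)\asymp\gamma^{-1}+\min\{1,\gamma h^{2k}\}^{\frac{2k+1}{4k}}.$$
*In particular, $E_h^*\asymp h^{\alpha_k}$ holds, and this order is attained precisely for $\gamma\asymp h^{-\alpha_k}$.*

*Proof.* The lower bound is Theorem 4.2. The upper bound follows from Lemma 3.1, (4), Proposition 5.2, and $h^k\le\Phi_h(\gamma)$. □

## 6 Meshes with a prescribed order

For $n\in\mathbb N$ and heights $0=s_0<\dots<s_N=1$, divide $\Omega$ into $n$ columns of width $1/n$. In each column, join the points $(i/n,s_j)$ with even $i+j$ in the order of increasing $j$. These zigzag lines produce a conforming triangulation. Meshes of this type were used for lower bounds in connection with the maximum angle condition in Oswald [2015].

For $s_j=j/n$ and $h=2/n$, the resulting *uniform zigzag meshes* are periodic, and all interior edges enclose an angle of at least $\pi/4$ with the $x_1$-axis. By Theorem 5.3, their best order is $\alpha_k$. Refining them in thin bands can make this order smaller.

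**Theorem 6.1.** *For each $\alpha\in[2k/3,\alpha_k)$, there is a quasi-uniform family of meshes with $L_h=1$ such that $E_h^*\asymp h^\alpha$ holds for all data satisfying Assumption 2.1.*

*Proof.* Write $\alpha=2k(k+s)/(3k+s)$ with $s\in[0,1/2)$, and set $\gamma:=h^{-\alpha}$. Then,
$$\varepsilon=h^{2k/(3k+s)},\qquad\varepsilon^{k+s}=h^\alpha,\qquad h/\varepsilon=\varepsilon^{(k+s)/(2k)}=o(\varepsilon^s).\tag{19}$$
Let $M$ be an odd integer, which will be fixed below depending only on $k$. The centers $t_0$ are the multiples of $5\varepsilon$ in $(0,\varepsilon^{2s}/2]$. Divide each interval $[j/n,(j+1)/n]$ which meets one of the bands $[t_0-\varepsilon,t_0]$ into $M$ equal parts. Let $\mathcal T_h$, $h=2/n$, be the zigzag mesh for the resulting heights.

These meshes are quasi-uniform. Each interior edge is vertical or has a slope of modulus at least $1/M$, so $L_h=1$ holds for small $\vartheta$. Since $M$ is odd, the parities of the original heights are preserved, and the meshes are periodic above $m_h=\varepsilon^{2s}/2$. Lemma 3.1, Proposition 5.2, and (19) give $E_h(\gamma)\lesssim h^\alpha$.

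For the lower bound, fix a center $t_0\le\varepsilon_0$, and set $\kappa:=|U^{(k+1)}(t_0)|\gtrsim1$. Below, $C_k$ denotes constants which depend only on $k$. Choose $\omega_0,\dots,\omega_k\in C_0^\infty(-3/4,-1/4)$ with $\int\omega_l(\xi)\xi^j\,d\xi=\delta_{lj}$ for $0\le j\le k$, and put
$$\omega(t):=\sum_{l=0}^kb_l\,\omega_l\Big(\frac{t-t_0}\varepsilon\Big),\qquad b_l:=\frac1\varepsilon\int_0^1\eta(t)U^{(k+1)}(t)\Big(\frac{t-t_0}\varepsilon\Big)^l dt.$$
Then, $\|\omega\|_{L^\infty}\le C_k\kappa+C\varepsilon$ holds, and $\eta U^{(k+1)}-\omega$ is orthogonal to all polynomials of degree at most $k$. Hence, there is a function $w$ with
$$w^{(k+1)}=\eta U^{(k+1)}-\omega$$
whose derivatives of orders $0,\dots,k$ vanish at both $0$ and $1$. Integrating from $0$ for $t\le t_0$ and from $1$ for $t\ge t_0$ gives $|w^{(j)}|\lesssim\varepsilon^{k+1-j}\eta$. Thus, (9) holds with a fixed $A$.

Write $w=w_0-w_1$ with $w_1^{(k+1)}=\omega$. On triangles which do not meet the support of $\omega$, one has $w_1\in\mathbb P_k(x_2)$ and $\partial_1Iw_1=0$. The map $x\mapsto(x_1,Mx_2)$ turns the other triangles into translates of triangles of the uniform zigzag mesh. On them, the interpolation estimate gives
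$$|\partial_1Iw_1|\le C_kM^{-k-1}h^k\|\omega\|_{L^\infty}.$$
Together with (8), this shows
$$\mu\le C_kM^{-k-1}\kappa+C(\varepsilon+h/\varepsilon).$$

Now, apply Proposition 4.1 with $J=[t_0+\varepsilon,t_0+2\varepsilon]$. Near this strip, the mesh is the uniform zigzag mesh, so $C_*$ depends only on $k$. Fix $M$ such that $C_*C_kM^{-k-1}\le1/2$. If $Y\le\nu^{k+1}$ and $\nu\le c$, then
$$\kappa\le\tfrac12\kappa+C\big(\varepsilon+h/\varepsilon+\sqrt\nu\big)$$
follows, which is impossible for a small fixed $\nu$ and small $h$. Hence, $Y\gtrsim1$ holds at every center $t_0\le\varepsilon_0$.

The number of these centers is at least a fixed multiple of $\varepsilon^{2s-1}$. Therefore, (7) gives
$$\varepsilon^s\lesssim\varepsilon^{-k}F_h(\gamma)+h/\varepsilon.$$
By (19), $F_h(h^{-\alpha})\gtrsim h^\alpha$ follows, and Corollary 3.2 completes the proof. □

Combining Corollary 3.2 with Theorems 4.2, 5.3, and 6.1 gives the final result.

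**Corollary 6.2.** *Let Assumption 2.1 hold. A quasi-uniform, non-aligned family of meshes with $E_h^*\asymp h^\alpha$ exists if and only if*
$$\frac{2k}3\le\alpha\le\frac{2k(2k+1)}{6k+1}.$$

**Remark 6.3.** For the random meshes of Example 2.6, the best order is almost surely confined to the same interval, but its exact value is not determined here. Sharpness of the exponent in Proposition 4.4 is not claimed either.
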